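# A distribution-free, consistent and rate optimal test of independence in arbitrary separable metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of independence based on inter-point distances apply to data of any dimension, but their null distributions usually depend on the marginals, and their consistency on the geometry of the sample spaces. We show that both limitations can be removed. Using only comparisons between distances, we rank a sample from any metric space so that runs of consecutive ranks form a nearly optimal clustering at every scale. Any dependence then produces a positive association between closeness in the two rankings. The resulting one-sided test is exactly distribution-free, and it is consistent against all alternatives in all separable metric spaces. It has no tuning parameter and does not split the sample. It detects parametric alternatives at the rate $n^{-1/2}$, and it attains the adaptive minimax rate over a range of Hölder classes with unknown smoothness and intrinsic dimensions. The same ranks yield a strongly consistent estimator of mutual information for every distribution, and a test with the largest possible Bahadur slope.

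**Keywords:** Distribution-free test; hierarchical clustering; inter-point distance; minimax rate; multivariate ranks.

## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations from a distribution $P$ on the product of two separable metric spaces $(\mathcal X,d_X)$ and $(\mathcal Y,d_Y)$, with marginals $\mu$ and $\nu$. We want to test $\mathcal H_0:P=\mu\otimes\nu$. For real-valued data, ranks give tests that are both distribution-free and consistent (Hoeffding, 1948; Blum et al., 1961). Vectors, curves, shapes and networks have no natural order, and often only their inter-point distances are available.

Several tests are built on these distances. Distance covariance (Székely et al., 2007) characterizes independence in spaces of strong negative type, but not in general (Lyons, 2013). The tests of Heller et al. (2013) and Pan et al. (2020) use ranks of distances, and their consistency is proved under conditions on the distribution. Tan et al. (2026) recently obtained a consistent test for Polish spaces by embedding the data with the help of reference measures. The null distributions of all these statistics depend on $\mu$ and $\nu$. The graph-based tests of Heller et al. (2012) and Biswas et al. (2016) are distribution-free, but we know of no general consistency result for them. The metric ranks of Liu et al. (2022) are also distribution-free, but they record only how outlying an observation is.

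Both properties can be obtained if one uses more than the distances. In Euclidean spaces, this can be done with external reference points (Heller and Heller, 2016) or with optimal transport ranks (Shi et al., 2022a; Deb and Sen, 2023). The latter also give power at the rate $n^{-1/2}$ (Shi et al., 2022b). In a general Polish space, one can fix a Borel injection into the line (see Chatterjee, 2022), although it need not respect the geometry of the data. Minimax rates against smooth alternatives have been attained by permutation tests with prescribed kernels or bases (Berrett et al., 2021; Albert et al., 2022; Kim et al., 2022).

Our starting point is the work of Sarkar, Ghosh and Goswami (n.d.). They observed that dependence often shows up as a positive or negative association between the distances in $\mathcal X$ and $\mathcal Y$, and they proved that a signed statistic detects it whenever the average association is not zero. We show that, if closeness is measured through a suitable ranking, dependence *always* gives a positive association. To our knowledge, this leads to the first rank test that uses inter-point distances alone and is consistent in every separable metric space. We also know of no earlier multivariate rank test that has been shown to attain the adaptive minimax rate, even in Euclidean spaces.

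## 2 The proposed test

In the second normal mixture of Sarkar et al. (n.d.), observations in a dense part of $\mathcal X$ tend to lie in a sparse part of $\mathcal Y$, which makes the distances negatively associated. Suppose instead that we divide each sample into groups of equal size, and call two observations close if they share a group. Then all observations have equally many close companions, and this effect disappears. The difficulty is to keep the groups geometrically small at all resolutions, without knowing anything about the space.

We rank the observations $x_1,\ldots,x_n$ as follows. First we fix a priority order. For each observation, list its $n-1$ distances in increasing order, and compare these lists lexicographically. Equal lists are ordered by independent uniform random labels attached to the observations. If $n\ge3$ and the distances are distinct, these labels are never used. The priority of a cluster is the highest priority of its members, and it settles all ties below.

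Let $\mathcal P_0$ be the partition into singletons. If $\mathcal P_t$ has more than one cluster, form $\mathcal P_{t+1}$ in three steps.

1. Let $a_t$ be the largest diameter of a cluster, and $b_t$ the smallest distance between observations in different clusters. Put $r_t=\max(a_t,b_t)$. Call two clusters adjacent if they contain observations within distance $r_t$ of each other. Each cluster is adjacent to itself, and all clusters are initially unused.
2. Choose the unused cluster for which the adjacent unused clusters contain the most observations. Merge it with all clusters that can be reached from it in at most two steps in the graph of unused clusters, and declare these used. List the merged observations by concatenating the lists of these clusters in order of priority.
3. Repeat Step 2 until all clusters of $\mathcal P_t$ are used.

Since $r_t\ge b_t$, every round reduces the number of clusters. Each round takes $O(n^2)$ operations, so we reach a single list in $O(n^3)$ operations. The *rank* of an observation is its position in this list. The ranks depend on the distances only through their order, and relabelling the observations only relabels the ranks. A set of observations with consecutive ranks will be called a *run*.

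**Theorem 1.** *Suppose that $N$ sets, each of diameter at most $\epsilon$, together contain $m$ of the observations. Then there are at most $N$ disjoint runs, each of diameter at most $81\epsilon$, which together contain at least $m$ observations.*

So a single ranking competes with the best clustering for every number of clusters and every number of outliers. Step 2 is adapted from Charikar et al. (2001), who treated a fixed number of clusters with outliers. Hierarchies that are good for all numbers of clusters, without outliers, were constructed by Dasgupta and Long (2005) from the numerical values of the distances. The idea of gaining distribution-freeness by arranging multivariate data in a line appears in Biswas et al. (2014).

Let $R_i^X$ and $R_i^Y$ be the ranks of $X_i$ and $Y_i$, computed separately from the two samples, and let $n\ge4$. For $2\le K,L\le n$, put $X_i$ in block $\lceil KR_i^X/n\rceil$ and $Y_i$ in block $\lceil LR_i^Y/n\rceil$. Define $\bar A_{ij}=1/m$ if $X_i$ and $X_j$ lie in a common block of size $m$, and $\bar A_{ij}=0$ otherwise. Define $\bar B_{ij}$ in the same way from the $Y$-blocks. With $A_{ij}=\bar A_{ij}-1/n$ and $B_{ij}=\bar B_{ij}-1/n$, the signed association at resolution $(K,L)$ is
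$$Q_{KL}=\sum_{i\ne j}A_{ij}B_{ij}.$$
If $K$ and $L$ divide $n$, then $nQ_{KL}$ is Pearson's statistic for the table of blocks minus its degrees of freedom. Following Ingster (2000), we combine the resolutions through
$$W_n=\max_{(K,L)\in\mathcal S_n}\frac{nQ_{KL}}{\sqrt{KL\log\log(KL)}},$$
where $\mathcal S_n$ consists of the pairs of powers of two with $2\le K,L\le n$ and $KL\le n^2/\log n$. We reject $\mathcal H_0$ if $W_n$ exceeds $c_n(\alpha)$, the $(1-\alpha)$-quantile of its null distribution.

**Theorem 2.** *Under $\mathcal H_0$, the two rank vectors are independent uniform permutations. So the null distribution of any function of them depends only on $n$. Moreover, $c_n(\alpha)\le C\alpha^{-1/2}$ for an absolute constant $C$.*

One table of cut-offs therefore serves for all spaces, metrics and marginals, including those with atoms.

## 3 Large sample consistency of the proposed test

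Classical rank statistics can also be computed from these ranks, with their usual null distributions. As an example, take the Blum–Kiefer–Rosenblatt statistic
$$T_n=\int_0^1\!\!\int_0^1\{C_n(u,v)-uv\}^2\,du\,dv,\qquad C_n(u,v)=\frac1n\#\{i:R_i^X\le nu,\ R_i^Y\le nv\}.$$

**Theorem 3.** *If $P\ne\mu\otimes\nu$, then $\liminf W_n/n>0$ and $\liminf T_n>0$ almost surely. So the powers of both tests converge to one.*

No moment, density or geometric condition is needed. Since only the order of the distances matters, the result also survives noise that inflates all distances.

**Corollary 1.** *Suppose that the $X$-ranks are computed from dissimilarities $\tilde d_{ij}$ such that $\max_{i\ne j}|\psi_n(\tilde d_{ij})-d_X(X_i,X_j)|\to0$ in probability for some strictly increasing functions $\psi_n$, and similarly for the $Y$-ranks. If $P\ne\mu\otimes\nu$, the power of the proposed test converges to one.*

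For instance, suppose that $X_i\in\mathbb R^p$ is observed only through $\sqrt m\,UX_i+e_i\in\mathbb R^m$, where $U$ is an unknown matrix with orthonormal columns and the $e_i$ are independent standard normal noise vectors. The condition holds when $\log n=o(m)$, with $\psi_n(t)$ the signed square root of $t^2/m-2$. Here the dimension may be much larger than the sample size.

The ranks in fact retain the full strength of the dependence. Let $\mathcal I\in[0,\infty]$ be the mutual information, that is, the Kullback–Leibler divergence of $P$ from $\mu\otimes\nu$. Take $K=L=\lceil n^{1/3}\rceil$, let $n_{ab}$ be the counts in the table of blocks, and put
$$\mathcal I_n=\sum_{a,b}\frac{n_{ab}}n\log\frac{n\,n_{ab}}{n_{a\circ}n_{\circ b}}.$$

**Theorem 4.** *For every $P$, we have $\mathcal I_n\to\mathcal I$ almost surely, and the exact $p$-value $p_n$ of $\mathcal I_n$ satisfies $-n^{-1}\log p_n\to\mathcal I$ almost surely.*

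No valid $p$-value can decrease at a faster exponential rate (Raghavachari, 1970). So the Bahadur slope of this test is at least that of every other test, at every alternative.

## 4 Power against nearby alternatives

Now suppose that $P$ has a density $f=1+h$ with respect to $\mu\otimes\nu$. We measure the dependence by $\rho=\|h\|_2$, where $\|\cdot\|_2$ is the norm of $L_2(\mu\otimes\nu)$. We call a function $g$ *$\ell$-Lipschitz* if
$$|g(x,y)-g(x',y')|\le\ell\,[\min\{1,d_X(x,x')\}+\min\{1,d_Y(y,y')\}].$$
The geometry enters only through
$$\theta_\mu^2(K)=\int_0^1\epsilon\,\lambda_\mu(K,\epsilon)\,d\epsilon,\qquad \lambda_\mu(K,\epsilon)=\inf\Big\{\mu\big((E_1\cup\cdots\cup E_N)^c\big)+\frac NK\Big\},$$
where the infimum is over $N\ge0$ and Borel sets $E_a$ of diameter at most $\epsilon$. By separability and dominated convergence, $\theta_\mu(K)\to0$ as $K\to\infty$ for every $\mu$.

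**Theorem 5.** *For $\alpha,\beta\in(0,1)$ and $\Lambda\ge1$, there are constants $c_1,C_1>0$, depending on nothing else, with the following property. Suppose that $f\le\Lambda$ and $\rho>0$, and that for some $\ell$-Lipschitz $g$ and some $(K,L)\in\mathcal S_n$,*
$$\|h-g\|_2+\ell\{\theta_\mu(K)+\theta_\nu(L)\}\le c_1\rho,\qquad n\ge C_1\Big\{K+L+\frac{\sqrt{KL\log\log(KL)}}{\rho^2}\Big\}.$$
*If $\rho>1/2$, suppose also that $n\ge C_1KL$. Then the proposed level $\alpha$ test has power at least $1-\beta$.*

The table may have many more cells than observations, and its blocks are complicated functions of the same data. We handle this by showing that, given the two unpaired samples, the pairing fluctuates little in every direction (Lemma 4 in the Appendix). That argument applies to any rankings computed separately and symmetrically from the two samples.

A first consequence is the parametric rate.

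**Corollary 2.** *Let $\{P_t\}$ be differentiable in quadratic mean at $P_0=\mu\otimes\nu$, with a score that is not of the form $a(x)+b(y)$. If $\pi_n(t)$ is the power of the proposed test against $P_{t/\sqrt n}$, then $\lim_{t\to\infty}\liminf_{n\to\infty}\pi_n(t)=1$.*

Next, for $p,q>0$ and $0<s\le1$, let $\mathcal C(p,q,s,\Lambda)$ be the class of distributions satisfying two conditions:

- $f\le\Lambda$ and $|f(x,y)-f(x',y')|\le\Lambda\{d_X(x,x')^s+d_Y(y,y')^s\}$;
- for every $\epsilon\le1$, the supports of $\mu$ and $\nu$ can be covered by $\Lambda\epsilon^{-p}$ and $\Lambda\epsilon^{-q}$ sets of diameter at most $\epsilon$, respectively.

Thus $p$ and $q$ are intrinsic dimensions, and they need not be integers. Put
$$\rho_n=\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{2s/(4s+p+q)}.$$

**Theorem 6.** *(a) Let $p,q>2s$ and $|p-q|\le4s$. There are constants $C_2$ and $n_0$, depending only on $p,q,s,\Lambda,\alpha,\beta$, such that for $n\ge n_0$ the proposed test has power at least $1-\beta$ against every $P\in\mathcal C(p,q,s,\Lambda)$ with $\rho\ge C_2\rho_n$.*

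*(b) Fix $p,q>0$ and $0<s_1<s_2\le1$. There are two compact metric spaces on which every sequence of level $\alpha$ tests, even with known marginals, satisfies*
$$\limsup_{n\to\infty}\ \inf_{s_1\le s\le s_2}\ \inf\{\text{power against }P:\ P\in\mathcal C(p,q,s,2),\ \rho\ge\rho_n/2\}\le\alpha .$$

Over the range in (a), the test therefore has the best adaptive rate, including the iterated logarithm, although it is distribution-free and sees only the order of the distances.

## 5 Concluding remarks

We have constructed ranks for data in any separable metric space, and shown that they give exact distribution-freeness and universal consistency together with optimal rates. Rejecting when either $W_n$ or $\mathcal I_n$ is significant at level $\alpha/2$ gives a single test with all the power properties proved here.

The results have some limits. Theorem 6(a) does not cover smoothness above one, intrinsic dimensions at most $2s$, or very unequal dimensions. In the last two cases Theorem 5 still gives a rate, but we do not claim that it is optimal. We also make no claim about power when the intrinsic dimension grows rapidly with $n$. Finally, the constants have not been optimized, and we have not studied the small sample performance numerically.

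## Appendix. Proofs and mathematical details

Throughout, $C$ denotes an absolute constant that may change from line to line. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $I$ is the identity, and $J$ is the $n\times n$ matrix with all entries $1/n$. The matrices $\bar A$, $\bar B$, $A=\bar A-J$ and $B=\bar B-J$ are orthogonal projections. The last two have zero row sums and ranks $K-1$ and $L-1$. Every $X$-block has between $n/(2K)$ and $2n/K$ members, so $0\le A_{ii}\le2K/n$, and similarly for $B$.

**Lemma 1.** *Apply Steps 2 and 3 to a finite graph with nonnegative vertex weights $w$. The first $N$ groups formed (all of them, if there are fewer) have total weight at least that of the union of any $N$ cliques.*

*Proof:* We follow the argument of Charikar et al. (2001) and use induction on $N$. The claim is trivial if $N=0$ or the graph is empty. Let $O=O_1\cup\cdots\cup O_N$ be the union of the cliques. Let $\Gamma$ be the closed neighbourhood of the first chosen vertex, and $E\supseteq\Gamma$ the first group.

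If some clique, say $O_1$, meets $\Gamma$, then $O_1\subseteq E$. Otherwise $O\cap E\subseteq E\setminus\Gamma$, and $w(O_1)\le w(\Gamma)$ because a clique lies in the closed neighbourhood of each of its vertices. In both cases, $w\{O_1\cup(O\cap E)\}\le w(E)$. The rest of $O$ is covered by the $N-1$ cliques $O_a\setminus E$, $a\ge2$, of the remaining graph, to which the induction hypothesis applies. □

**Proof of Theorem 1:** Two observations in a cluster of $\mathcal P_{t+1}$ are joined by a chain of at most five successively adjacent clusters of $\mathcal P_t$. Hence $a_{t+1}\le5a_t+4r_t\le9r_t$. Also, every cluster of every partition is a run.

Let $t$ be the first index for which $\mathcal P_t$ has a single cluster or $r_t>\epsilon$. Since $a_0=0$, we have $a_t\le9\epsilon$. If there is a single cluster or $b_t>\epsilon$, the observations in each given set lie in one cluster, and we are done.

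Otherwise $\epsilon<r_t=a_t\le9\epsilon$. The clusters meeting any one of the given sets then form a clique. Weighting clusters by their sizes, Lemma 1 gives at most $N$ clusters of $\mathcal P_{t+1}$ that contain at least $m$ observations. Their diameters are at most $9r_t\le81\epsilon$. □

We next use the following inequality of Giné et al. (2000), in the undecoupled form that follows from de la Peña (1992). If $\zeta_1,\ldots,\zeta_m$ are independent and identically distributed, $k$ is bounded and symmetric, and $\mathrm Ek(z,\zeta_1)=0$ for all $z$, then for $r\ge2$,
$$\Big\|\sum_{s\ne t}k(\zeta_s,\zeta_t)\Big\|_{L_r}\le C\Big\{r^{1/2}m\|k\|_{L_2}+rm\|k\|_{\rm op}+r^{3/2}m^{1/2}\sup_z\|k(z,\cdot)\|_{L_2}+r^2\sup|k|\Big\}.\tag{1}$$
Here $\|k\|_{\rm op}$ is the norm of the associated integral operator on $L_2$.

**Lemma 2.** *Under $\mathcal H_0$, for every even $r\ge2$,*
$$\|Q_{KL}\|_{L_r}\le C\frac{\sqrt{KL}}n\Big\{r^{1/2}+\frac r{\sqrt{KL}}+\frac{r^{3/2}}{\sqrt n}+\frac{r^2\sqrt{KL}}n\Big\}.$$

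*Proof:* Each rank vector is an exchangeable permutation, so it is uniform. Under $\mathcal H_0$ the two vectors are independent.

Let $m=\lfloor n/2\rfloor$, and let $\zeta_t\in\{1,\ldots,n\}^4$ hold the ranks of observations $2t-1$ and $2t$. For $(i,i',j,j')=(2s-1,2s,2t-1,2t)$, put
$$\phi(\zeta_s,\zeta_t)=\tfrac14(\bar A_{ij}-\bar A_{ij'}-\bar A_{i'j}+\bar A_{i'j'})(\bar B_{ij}-\bar B_{ij'}-\bar B_{i'j}+\bar B_{i'j'}).$$
Since blocks are determined by ranks, this formula defines $\phi$ for arbitrary arguments in $\{1,\ldots,n\}^4$. Let $U=\sum_{s\ne t}\phi(\zeta_s,\zeta_t)$.

Write $Q=Q_{KL}$ and $v=\sum_iA_{ii}B_{ii}\le2KL/n$. Because the row sums vanish, the sums over distinct indices satisfy
$$\sum A_{ij}B_{ik}=v-Q,\qquad\sum A_{ij}B_{kl}=(K-1)(L-1)+2Q-4v.$$
Hence the average of $n(n-1)U/\{m(m-1)\}$ over all relabellings of the sample is
$$Q-\frac{2(v-Q)}{n-2}+\frac{(K-1)(L-1)+2Q-4v}{(n-2)(n-3)}=\frac{n-1}{n-3}\,Q+O\Big(\frac{KL}{n^2}\Big).$$
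It follows that $\|Q\|_{L_r}\le10\|U\|_{L_r}+CKL/n^2$.

Exchanging $R^Y_{2t-1}$ and $R^Y_{2t}$ preserves the null distribution and changes the sign of every term involving $t$. So $U$ has the distribution of $\sum_{s\ne t}\varepsilon_s\varepsilon_t\phi(\zeta_s,\zeta_t)$, where the $\varepsilon_t$ are independent random signs. In the expansion of the $r$th moment, a product survives only if every index occurs an even number of times. It then involves at most $2r$ observations.

Any $k$ entries of a uniform permutation have density at most $n^k(n-k)!/n!\le e^k$ with respect to $k$ independent uniform entries. Bounding each surviving product by its absolute value, we get
$$\mathrm EU^r\le e^{4r}\,\mathrm E\Big\{\sum_{s\ne t}\varepsilon_s\varepsilon_t|\phi(\zeta_s^*,\zeta_t^*)|\Big\}^r,$$
where the $\zeta_t^*$ are independent and uniform on $\{1,\ldots,n\}^4$.

Now $|\phi|\le4KL/n^2$, and $\phi(z,\zeta_1^*)\ne0$ with probability at most $64/(KL)$ for each $z$. For the kernel $\varepsilon_s\varepsilon_t|\phi|$, both $L_2$ norms in (1) are therefore at most $32\sqrt{KL}/n^2$. Its operator norm is at most $\sup_z\mathrm E|\phi(z,\zeta_1^*)|\le256/n^2$. The lemma follows from (1). □

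**Proof of Theorem 2:** The first assertion was shown at the start of the last proof. For $(K,L)=(2^j,2^k)\in\mathcal S_n$, take $r=2\lceil2\log(j+k)\rceil\le C\log\log(KL)$. Since $KL\le n^2/\log n$, the expression in braces in Lemma 2 is at most $Cr^{1/2}$. So the corresponding term of $W_n$ has $L_r$ norm at most an absolute constant $C_0$. For $u\ge1$, Markov's inequality gives
$$\Pr(W_n>eC_0u)\le u^{-2}\sum_{j,k\ge1}(j+k)^{-4}\le u^{-2}.$$
Take $u=\alpha^{-1/2}$. □

Let $\delta_i^X$ be the minimum of $1$ and the diameter of the block containing $X_i$, and let $\bar\delta^X$ be the average of these numbers. Define $\delta_i^Y$ and $\bar\delta^Y$ similarly.

**Lemma 3.** *(a) For every $\eta>0$ there is $K_0$ such that, almost surely for all large $n$, we have $\bar\delta^X\le\eta$ for all $K_0\le K\le n$.*

*(b) For all $2\le K\le n$, we have $\mathrm E\{n^{-1}\sum_i(\delta_i^X)^2\}\le C\theta_\mu^2(K)$.*

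*Proof:* Take Borel sets $E_1,\ldots,E_N$ of diameter at most $\epsilon$, and the runs given by Theorem 1. A block that is not contained in one of these runs either misses all of them or contains an end point of one. There are at most $2N$ blocks of the second kind. So
$$\frac1n\#\{i:\delta_i^X>81\epsilon\}\le\frac1n\#\{i:X_i\notin E_1\cup\cdots\cup E_N\}+\frac{4N}K.$$
For (a), take $81\epsilon=\eta/3$, choose the sets to cover mass greater than $1-\eta/3$, take $K_0\ge12N/\eta$, and use the strong law. For (b), note that the expectation of the left side is at most $4\lambda_\mu(K,\epsilon)$. The required expectation is thus at most $\int_0^18u\,\lambda_\mu(K,u/81)\,du\le C\theta_\mu^2(K)$. □

For an $\ell$-Lipschitz $g$, put $G_{ij}=g(X_i,Y_j)$ and $\bar G=\bar AG\bar B$. Since $\bar G$ averages $G$ over products of blocks,
$$|G_{ij}-\bar G_{ij}|\le\ell(\delta_i^X+\delta_j^Y).\tag{2}$$
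Let $\tau=\int g\,d(P-\mu\otimes\nu)$, and let $\tau_n=n^{-1}\langle G,I-J\rangle$ be its empirical version. We have $\langle\bar G,I-J\rangle=\langle G,AB\rangle$ and $\|AB\|^2=\sum_{i,j}A_{ij}B_{ij}$. Hence
$$\sup|g|\,\|AB\|\ge\tau_n-2\ell(\bar\delta^X+\bar\delta^Y),\qquad Q_{KL}\ge\|AB\|^2-\frac{2KL}n.\tag{3}$$

**Proof of Theorem 3:** Bounded Lipschitz functions separate probability measures, so we can choose $g$ with $\tau>0$. By the strong law for $U$-statistics, $\tau_n\to\tau$ almost surely. Lemma 3(a) and (3) give a fixed power of two $K=L$ for which $\liminf\|AB\|>0$, and hence $\liminf Q_{KK}>0$, almost surely. With Theorem 2, this proves the assertions about $W_n$.

Next,
$$\|AB\|^2=\sum_{a,b}\frac{(n_{ab}-n_{a\circ}n_{\circ b}/n)^2}{n_{a\circ}n_{\circ b}},$$
and each $n_{ab}/n-n_{a\circ}n_{\circ b}/n^2$ is the increment of $C_n(u,v)-uv$ over a rectangle. So $\liminf_n\sup_{u,v}|C_n(u,v)-uv|>0$. Since $|C_n(u,v)-C_n(u',v')|\le|u-u'|+|v-v'|+2/n$, we get $\liminf T_n>0$. By Theorem 2, the cut-offs of $T_n$ are those of the univariate case, and they tend to zero. □

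**Proof of Corollary 1:** Let $\eta_n$ be the maximum in the statement. For $i\ne j$, put $d'_{ij}=\psi_n(\tilde d_{ij})+3\eta_n$. Then
$$d_X(X_i,X_j)+2\eta_n\le d'_{ij}\le d_X(X_i,X_j)+4\eta_n.$$
So $d'$ satisfies the triangle inequality, and it gives the same ranks as $\tilde d$. Applying Theorem 1 to $d'$ shows that its conclusion holds for $d_X$, with $81(\epsilon+4\eta_n)$ in place of $81\epsilon$. The proofs of Lemma 3(a) and Theorem 3 now apply with convergence in probability. □

**Proof of Theorem 4:** We use the Donsker–Varadhan formula
$$\mathcal I=\sup_g\Big\{\int g\,dP-\log\int e^g\,d(\mu\otimes\nu)\Big\},$$
where the supremum is over bounded measurable functions. It may be restricted to bounded Lipschitz functions, by uniformly bounded approximation in $L_1(P+\mu\otimes\nu)$. For such a function, the same formula applied to the table gives
$$\mathcal I_n\ge\frac1n\sum_i\bar G_{ii}-\log\Big(\frac1{n^2}\sum_{i,j}e^{\bar G_{ij}}\Big).$$
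By (2) and Lemma 3(a), replacing $\bar G$ by $G$ changes the right side by $o(1)$ almost surely. The strong law, applied along a maximizing sequence of functions, yields $\liminf\mathcal I_n\ge\mathcal I$.

Under $\mathcal H_0$, the probability of a table is its multinomial coefficient divided by those of its two margins. A multinomial coefficient with $k$ cells and empirical entropy $\mathsf H$ lies between $(n+1)^{-k}e^{n\mathsf H}$ and $e^{n\mathsf H}$. So a table has probability at most $(n+1)^{2K}e^{-n\mathcal I_n}$. There are at most $(n+1)^{K^2}$ tables, and $K^2\log n=o(n)$. Hence $-n^{-1}\log p_n\ge\mathcal I_n-o(1)$.

It remains to prove that $\limsup(-n^{-1}\log p_n)\le\mathcal I$ when $\mathcal I<\infty$. Let $f$ be the density of $P$ with respect to $\mu\otimes\nu$. For $\eta>0$, a change of measure gives
$$\Pr\Big\{p_n\le e^{-n(\mathcal I+2\eta)},\ \prod_if(X_i,Y_i)\le e^{n(\mathcal I+\eta)}\Big\}\le e^{-n\eta}.$$
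The Borel–Cantelli lemma and the strong law complete the proof. □

The next lemma concerns two samples whose pairing has been hidden. The permanent in its proof is the likelihood ratio of the broken sample problem, whose second moment was studied by Bai and Hsing (2005) and Jiao et al. (2025). Here we need its first and second differences.

**Lemma 4.** *Let $f\le\Lambda$ and $\rho\le1/2$. Suppose that $(x_1,\ldots,x_m,y_1,\ldots,y_m,\pi)$ has density $\prod_if(x_i,y_{\pi(i)})$ with respect to the product of $\mu^m$, $\nu^m$ and the uniform distribution on permutations. Let $M$ be the permutation matrix of $\pi$, and let $F_{ij}=f(x_i,y_j)$. If $\Sigma$ is the $m^2\times m^2$ matrix of conditional second moments of the entries of $M-F/m$ given $(x,y)$, then*
$$\mathrm E\|\Sigma\|_{\rm op}\le C\Lambda^2/m.$$

*Proof:* The case $m=1$ is trivial, so let $m\ge2$. Write $\mathrm E_0$ for expectation under $\mu^m\otimes\nu^m$. The density of $(x,y)$ is $V=\operatorname{per}(F)/m!$.

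For a cell $e=(i,j)$, let $V_e$ be the corresponding normalized permanent of order $m-1$, after deleting row $i$ and column $j$. Define $V_{ee'}$ by deleting the rows and columns of both cells, with $V_{ee'}=0$ if they share a row or column. Given $(x,y)$, we have $M_e=1$ with probability $F_eV_e/(mV)$. For $e\ne e'$, we have $M_e=M_{e'}=1$ with probability $F_eF_{e'}V_{ee'}/\{m(m-1)V\}$. Thus
$$V\Sigma_{ee'}=\mathbb I(e=e')\frac{F_eV_e}m+\frac{F_eF_{e'}}{m^2}Z_{ee'},\qquad Z_{ee'}=V-V_e-V_{e'}+\frac m{m-1}V_{ee'}.$$
Put $V^*=\max(V,\max_eV_e)$. We shall prove that
$$\mathrm E_0(V^*)^2\le C,\qquad\mathrm E_0Z_{ee'}^2\le C/m^2\quad\text{if $e,e'$ share no row or column}.\tag{4}$$

These bounds imply the lemma. The part of $V\Sigma$ indexed by cells sharing a row or column is symmetric, and its absolute row sums are at most $5\Lambda^2V^*/m$. The other part has at most $m^4$ entries, so its Frobenius norm has $\mathrm E_0$-expectation at most $C\Lambda^2/m$. Therefore $\mathrm E\|\Sigma\|_{\rm op}=\mathrm E_0(V\|\Sigma\|_{\rm op})\le C\Lambda^2/m$.

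To prove (4), take sets $S,T\subseteq\{1,\ldots,m\}$ of a common size $k$, and put
$$\Phi_{ST}=\frac{(m-k)!}{m!}\operatorname{per}\{h(x_i,y_j)\}_{i\in S,\,j\in T},\qquad\Phi_{\emptyset\emptyset}=1.$$
Expanding $f=1+h$ gives $V=\sum_{S,T}\Phi_{ST}$. Since $h$ integrates to zero in each variable, the $\Phi_{ST}$ are orthogonal under $\mathrm E_0$. The permanent in $\Phi_{ST}$ is a sum of $k!$ terms, each of $L_2$ norm $\rho^k\le2^{-k}$. So for any coefficients $\omega_{ST}$,
$$\mathrm E_0\Big(\sum_{S,T}\omega_{ST}\Phi_{ST}\Big)^2\le\sum_{k=0}^m4^{-k}\operatorname{Ave}_k(\omega^2),\tag{5}$$
where $\operatorname{Ave}_k$ is the average over $|S|=|T|=k$. In particular, $\mathrm E_0V^2\le C$.

For $e=(i,j)$, the coefficient of $\Phi_{ST}$ in $V_e$ is
$$\beta_1\{1-\mathbb I(i\in S)\}\{1-\mathbb I(j\in T)\},$$
where $\beta_1=m/(m-k)\le k+1$ for $k<m$, and $\beta_1=0$ for $k=m$. Multiplying out gives a decomposition $V_e=u-u_i-u'_j+u_{ij}$. By (5),
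$$\mathrm E_0\Big\{u^2+\sum_iu_i^2+\sum_j(u_j')^2+\sum_{i,j}u_{ij}^2\Big\}\le\sum_k4^{-k}(k+1)^2(1+2k+k^2)\le C.$$
This proves the first part of (4).

For the second part, let $\chi=\mathbb I(i\in S\text{ or }j\in T)$, and define $\chi'$ from $e'$ in the same way. The coefficient of $\Phi_{ST}$ in $Z_{ee'}$ is
$$\omega=1-\beta_1(1-\chi)-\beta_1(1-\chi')+\beta_2(1-\chi)(1-\chi'),$$
where $\beta_2=m^2/\{(m-k)(m-k-1)\}\le(k+1)(k+2)$ for $k\le m-2$, and $\beta_2=0$ otherwise. Treating the cases $k+1\le m/2$ and $k+1>m/2$ separately, we get $|\beta_1-1|+|\beta_2-1|\le C(k+1)^3/m$. Hence
$$|\omega|\le\chi\chi'+C(k+1)^3/m.$$
As the two cells share no row or column, $\operatorname{Ave}_k(\chi\chi')\le4k^2/m^2$. Now (5) gives the second part of (4). □

Let $H_{ij}=h(X_i,Y_j)$, and put $\hat\rho=\|H\|/n$ and $\Delta=\|AHB\|/n$.

**Lemma 5.** *If $f\le\Lambda$ and $\rho\le1/2$, there is a random variable $\mathcal E\ge0$ such that*
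$$Q_{KL}\ge\frac{\Delta^2}2-\frac{4(K+L)}n\hat\rho^2-\mathcal E,\qquad\mathrm E\,\mathcal E\le C\Lambda^2\Big(\frac\rho{\sqrt n}+\frac{\sqrt{KL}}n\Big).$$

*Proof:* The map $\Pi:N\mapsto ANB$ is an orthogonal projection on matrices, of rank less than $KL$. Write $\langle N,N'\rangle_*=\langle\Pi N,\Pi N'\rangle$, with associated seminorm $\|\cdot\|_*$.

Let $D$ be a diagonal matrix of independent random signs, and let $\mathrm E_D$ denote averaging over these signs. They divide the sample into two groups, of sizes $m_\pm$. With $D_\pm=(I\pm D)/2$, we have
$$Q_{KL}=4\,\mathrm E_D\langle D_+,D_-\rangle_*.$$
Put $F_{ij}=f(X_i,Y_j)$, and write $D_\pm=F_\pm+\Xi_\pm$, where
$$F_\pm=\frac2nD_\pm FD_\pm=\frac1{2n}\{(F+DFD)\pm(DF+FD)\}.$$

We first consider the main term,
$$4\langle F_+,F_-\rangle_*=n^{-2}\big(\|F+DFD\|_*^2-\|DF+FD\|_*^2\big).$$
The matrix $\mathrm E_D(DFD)$ is the diagonal part of $F$, whose squared norm is at most $n\Lambda^2$. Also $\Pi F=AHB$. By Jensen's inequality,
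$$\mathrm E_D\|F+DFD\|_*^2\ge n^2\Delta^2/2-n\Lambda^2.$$
Since $FB=HB$,
$$\mathrm E_D\|DF\|_*^2=\sum_{i,j}A_{ii}(HB)_{ij}^2\le\frac{2K}n\|H\|^2,$$
and similarly $\mathrm E_D\|FD\|_*^2\le2L\|H\|^2/n$. Therefore
$$4\,\mathrm E_D\langle F_+,F_-\rangle_*\ge\frac{\Delta^2}2-\frac{4(K+L)}n\hat\rho^2-\frac{\Lambda^2}n.\tag{6}$$
Moreover,
$$\mathrm E_D\|DFD-\mathrm E_D(DFD)\|_*^2\le2\sum_{i\ne j}F_{ij}^2A_{ii}B_{jj}\le2\Lambda^2KL,$$
and $\mathrm E\hat\rho^2\le\rho^2+\Lambda^2/n$. As $K,L\le n$, these bounds also give
$$\mathrm E\|F_\pm\|_*^2\le C(\rho^2+\Lambda^2/n+\Lambda^2KL/n^2).\tag{7}$$

For the other terms, list the $X$-observations and the $Y$-observations of each group in independent random orders, each observation carrying its tie-breaking label. Let $\mathcal G$ be the $\sigma$-field generated by $D$ and the four lists. Index the rows by positions in the $X$-lists and the columns by positions in the $Y$-lists, and re-index $A$ and $B$ accordingly. This leaves all inner products unchanged.

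Since the ranking commutes with relabelling, $\Pi$ and $F_\pm$ are now $\mathcal G$-measurable. The matrices $D_\pm$ become the permutation matrices that pair the observations in the two groups, and they are conditionally independent given $\mathcal G$. Given $D$, each group has the distribution in Lemma 4, with the labels absorbed into $\mu$ and $\nu$.

Let $\gamma_\pm$ be the operator norm of the conditional second moment matrix of $\Xi_\pm$ given $\mathcal G$. It is zero for an empty group. Replacing the factor $1/m_\pm$ of Lemma 4 by $2/n$ adds a $\mathcal G$-measurable matrix of norm at most $\Lambda|1-2m_\pm/n|$. Since $m_\pm$ is binomial,
$$\mathrm E\gamma_\pm\le C\Lambda^2\,\mathrm E\{m_\pm^{-1}\mathbb I(m_\pm\ge1)\}+2\Lambda^2\,\mathrm E(1-2m_\pm/n)^2\le C\Lambda^2/n.$$
By conditional independence and the bound on the rank of $\Pi$,
$$\mathrm E(\langle\Xi_+,\Xi_-\rangle_*^2\mid\mathcal G)\le KL\,\gamma_+\gamma_-,\qquad\mathrm E(\langle\Xi_\pm,F_\mp\rangle_*^2\mid\mathcal G)\le\gamma_\pm\|F_\mp\|_*^2.$$
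Take square roots and expectations, and use the Cauchy–Schwarz inequality and (7). Each of these three inner products then has expected absolute value at most $C\Lambda^2(\rho/\sqrt n+\sqrt{KL}/n)$. In view of (6), we can take $\mathcal E$ to be $\Lambda^2/n$ plus four times the $\mathrm E_D$-average of the sum of their absolute values. □

**Proof of Theorem 5:** Truncating $g$ if necessary, we may assume that $|g|\le\Lambda$. First suppose that $\rho\le1/2$.

Each off-diagonal term of $\|H\|^2$ has mean $\rho^2$ and variance at most $\Lambda^2\rho^2$, and it is independent of all but at most $4n$ of the others. So
$$\mathrm E|\hat\rho^2-\rho^2|\le2\Lambda\rho/\sqrt n+2\Lambda^2/n.$$
Since $\bar AH\bar B-AHB=JH\bar B+AHJ$, and $N\mapsto N-\bar AN\bar B$ is an orthogonal projection,
$$0\le n(\hat\rho-\Delta)\le\|H-G\|+\|G-\bar G\|+\|JH\|+\|HJ\|.$$
Here $\mathrm E\|H-G\|^2\le\Lambda n^2\|h-g\|_2^2$. The second term is controlled by (2) and Lemma 3(b). Distinct entries in a row or a column of $H$ are orthogonal, so the last two terms have second moments at most $n\Lambda^2$. Thus
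$$\mathrm E(\hat\rho-\Delta)\le C\Lambda(c_1\rho+n^{-1/2}).$$

Choose $c_1$ small and $C_1$ large, depending on $\beta$ and $\Lambda$. By Markov's inequality, with probability at least $1-\beta$ we have $\hat\rho\le2\rho$, $\Delta\ge\rho/2$ and $\mathcal E\le\rho^2/32$. If also $C_1\ge512$, Lemma 5 gives $Q_{KL}\ge\rho^2/16$ on this event, so that $W_n\ge C_1/16$. By Theorem 2, this exceeds $c_n(\alpha)$ when $C_1$ is large enough.

Now suppose that $\rho>1/2$. For $c_1\le1/2$,
$$\tau=\int gh\,d(\mu\otimes\nu)\ge(1-c_1)\rho^2\ge1/8.$$
The same variance argument gives $\mathrm E|\tau_n-\tau|\le C\Lambda/\sqrt n$. Lemma 3(b) and $\rho\le\Lambda$ give $\ell\,\mathrm E(\bar\delta^X+\bar\delta^Y)\le Cc_1\Lambda$. For suitable $c_1$ and $C_1$, it follows from (3) that $\|AB\|\ge1/(16\Lambda)$ with probability at least $1-\beta$. Since $n\ge C_1KL$, we then have $Q_{KL}\ge1/(512\Lambda^2)$ and $W_n\ge C_1/(512\Lambda^2)>c_n(\alpha)$, provided that $C_1$ is large. □

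**Proof of Corollary 2:** Let $v$ be the score, and let $u\ne0$ be what remains after subtracting its conditional means given $x$ and given $y$. Choose centred functions $v_n\to v$ in $L_2(P_0)$ with $\sup|v_n|\le n^{1/4}$. Decompose them in the same way as $v_n=a_n(x)+b_n(y)+u_n(x,y)$.

Fix $t$ and put $\eta=t/\sqrt n$. The squared Hellinger distance between $P_\eta$ and $(1+\eta v_n)P_0$ is $o(1/n)$, so it suffices to bound the power against the latter. Its marginal densities $1+\eta a_n$ and $1+\eta b_n$ tend to one uniformly, so the quantities $\theta$ eventually change by a factor of at most two. Its density $f_n$ with respect to the product of its marginals satisfies
$$\frac{f_n-1}\eta=\frac{u_n-\eta a_nb_n}{(1+\eta a_n)(1+\eta b_n)}\to u\quad\text{in }L_2(P_0),$$
and $f_n\le2$ for large $n$.

Given $\beta$, take $c_1$ and $C_1$ for $\Lambda=2$. Choose an $\ell$-Lipschitz $g_0$, and then powers of two $K$ and $L$, so that
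$$\|u-g_0\|_2+\ell\{\theta_\mu(K)+\theta_\nu(L)\}\le c_1\|u\|_2/4.$$
These choices do not depend on $t$. Theorem 5 applies with $g=\eta g_0$ for all large $n$, as soon as $t^2\|u\|_2^2\ge2C_1\sqrt{KL\log\log(KL)}$. □

**Proof of Theorem 6:** (a) In this part, implied constants may depend on the parameters in the statement, but not on $C_2$. The metrics $d_X^s$ and $d_Y^s$ give the same ranks as $d_X$ and $d_Y$, so we may apply Theorem 5 to them. For these metrics, $g=h$ is $\Lambda$-Lipschitz. Since $p>2s$,
$$\theta_\mu^2(K)\le\int_0^1\epsilon\min(1,\Lambda\epsilon^{-p/s}/K)\,d\epsilon\lesssim K^{-2s/p},$$
and similarly for $\nu$. So the first condition of Theorem 5 holds for some powers of two $K\asymp\rho^{-p/s}$ and $L\asymp\rho^{-q/s}$.

Let $\rho\ge C_2\rho_n$. Then $K\lesssim C_2^{-p/s}n^{2p/(4s+p+q)}$, and the exponent of $n$ is at most one because $p-q\le4s$. The same argument applies to $L$. Also, $KL\lesssim n^{2(p+q)/(4s+p+q)}=o(n^2/\log n)$, and
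$$\rho^{-2}\sqrt{KL\log\log(KL)}\lesssim C_2^{-(4s+p+q)/(2s)}\,n.$$
If $\rho>1/2$, then $KL$ is bounded. Thus all conditions of Theorem 5 hold when $C_2$ and $n$ are large.

(b) We use the mixture method of Ingster (2000). Let $\mathcal X=\mathcal Y=\{0,1\}^{\mathbb N}$, with uniform marginals. If the longest common prefix of two sequences has length $m$, let their distances be $d_X=2^{-m/p}$ and $d_Y=2^{-m/q}$. The covering conditions hold with $\Lambda=2$. For a finite word $a$, let $\varphi_a$ equal $1$ on sequences beginning with $a0$, equal $-1$ on those beginning with $a1$, and vanish elsewhere.

Given $s$, put $\rho=\rho_n/2$, $j=\lfloor(p/s)\log_2(1/\rho)\rfloor$ and $k=\lfloor(q/s)\log_2(1/\rho)\rfloor$. Let
$$h(x,y)=\rho\sum_{|a|=j,\ |b|=k}\varepsilon_{ab}\varphi_a(x)\varphi_b(y),$$
where the $\varepsilon_{ab}$ are independent random signs. Then $|h|=\rho$, and $1+h$ is a density with uniform marginals. If $h(x,y)\ne h(x',y)$, then $d_X(x,x')^s\ge2^{-js/p}\ge\rho$, and similarly in $y$. So all these distributions belong to $\mathcal C(p,q,s,2)$.

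Let $\mathcal L_s$ be the likelihood ratio of the sample with respect to $(\mu\otimes\nu)^n$, averaged over the signs. Since $2^{j+k}\ge\rho^{-(p+q)/s}/4$,
$$\mathrm E_0\mathcal L_s^2=\mathrm E\Big(1+\frac{\rho^2}{2^{j+k}}\sum_{a,b}\varepsilon_{ab}\Big)^n\le\exp\Big(\frac{n^2\rho^4}{2^{j+k+1}}\Big)\le(\log n)^{1/8}.$$
As $s$ ranges over $[s_1,s_2]$, the number of values taken by $j$ is of order $\log n$. Choose one $s$ for each value. Perturbations with different $j$ are orthogonal, so $\mathrm E_0(\mathcal L_s\mathcal L_{s'})=1$ for distinct chosen values. The average of the chosen likelihood ratios therefore tends to one in $L_2$. Hence the average power of any level $\alpha$ test over these alternatives is at most $\alpha+o(1)$. □

## References

Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022) Adaptive test of independence based on HSIC measures. *Ann. Statist.*, **50**, 858–879.

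Bai, Z. and Hsing, T. (2005) The broken sample problem. *Probab. Theory Related Fields*, **131**, 528–552.

Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021) Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.*, **49**, 2457–2490.

Biswas, M., Mukhopadhyay, M. and Ghosh, A. K. (2014) A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika*, **101**, 913–926.

Biswas, M., Sarkar, S. and Ghosh, A. K. (2016) On some exact distribution-free tests of independence between two random vectors of arbitrary dimensions. *J. Statist. Plann. Inference*, **175**, 78–86.

Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961) Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.*, **32**, 485–498.

Charikar, M., Khuller, S., Mount, D. M. and Narasimhan, G. (2001) Algorithms for facility location problems with outliers. In *Proc. 12th ACM-SIAM Symposium on Discrete Algorithms*, 642–651.

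Chatterjee, S. (2022) A survey of some recent developments in measures of association. arXiv:2211.04702.

Dasgupta, S. and Long, P. M. (2005) Performance guarantees for hierarchical clustering. *J. Comput. System Sci.*, **70**, 555–569.

Deb, N. and Sen, B. (2023) Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.*, **118**, 192–207.

de la Peña, V. H. (1992) Decoupling and Khintchine's inequalities for U-statistics. *Ann. Probab.*, **20**, 1877–1892.

Giné, E., Latała, R. and Zinn, J. (2000) Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

Heller, R., Gorfine, M. and Heller, Y. (2012) A class of multivariate distribution-free tests of independence based on graphs. *J. Statist. Plann. Inference*, **142**, 3097–3106.

Heller, R. and Heller, Y. (2016) Multivariate tests of association based on univariate tests. In *Advances in Neural Information Processing Systems*, **29**.

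Heller, R., Heller, Y. and Gorfine, M. (2013) A consistent multivariate test of association based on ranks of distances. *Biometrika*, **100**, 503–510.

Hoeffding, W. (1948) A non-parametric test of independence. *Ann. Math. Statist.*, **19**, 546–557.

Ingster, Yu. I. (2000) Adaptive chi-square tests. *J. Math. Sci.*, **99**, 1110–1119.

Jiao, S., Wu, Y. and Xu, J. (2025) The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022) Minimax optimality of permutation tests. *Ann. Statist.*, **50**, 225–251.

Liu, H., Wang, X., Zhu, J. and Zhang, H. (2022) Quantiles, ranks and signs in metric spaces. arXiv:2209.04090.

Lyons, R. (2013) Distance covariance in metric spaces. *Ann. Probab.*, **41**, 3284–3305.

Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020) Ball covariance: a generic measure of dependence in Banach space. *J. Amer. Statist. Assoc.*, **115**, 307–317.

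Raghavachari, M. (1970) On a theorem of Bahadur on the rate of convergence of test statistics. *Ann. Math. Statist.*, **41**, 1695–1699.

Sarkar, S., Ghosh, A. K. and Goswami, A. (n.d.) A consistent test of independence between two random vectors of arbitrary dimensions. Manuscript, Indian Statistical Institute, Kolkata.

Shi, H., Drton, M. and Han, F. (2022a) Distribution-free consistent independence tests via center-outward ranks and signs. *J. Amer. Statist. Assoc.*, **117**, 395–410.

Shi, H., Hallin, M., Drton, M. and Han, F. (2022b) On universally consistent and fully distribution-free rank tests of vector independence. *Ann. Statist.*, **50**, 1933–1959.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007) Measuring and testing dependence by correlation of distances. *Ann. Statist.*, **35**, 2769–2794.

Tan, W., Li, B. and Xue, L. (2026) Distance profile embedding for independence and conditional independence testing of random objects. arXiv:2607.28981.
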